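# A Two-Distance Convergence Proof for the Inexact Double Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Fang and Chen for the inexact primal-dual algorithm that extrapolates both variables. The proof follows the sum of two squared distances to a solution, one from the iterate and one from an auxiliary point. Its descent inequality comes from applying one identity twice, with no cross term to estimate and no parameter to tune. We assume that the proximal parameters satisfy $rs>4\|A\|^2$, and that the primal errors and the square roots of the dual errors are summable. If a saddle point exists, the iterates and their averages then converge weakly to the same saddle point in Hilbert space, and the ergodic gap at any saddle point is $O(1/N)$.

## 1. Introduction

Total variation models in image restoration are often solved by primal-dual methods. Their proximal subproblems may have no closed-form solution, so the convergence theory has to allow for errors. We consider the saddle point problem

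$$\min_{x\in X}\max_{y\in Y}\ L(x,y):=\theta_1(x)-\langle y,Ax\rangle-\theta_2(y).\tag{1}$$

Here $X$ and $Y$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. The functions $\theta_1,\theta_2$ are set equal to $+\infty$ outside $X,Y$, and are proper, convex and lower semicontinuous.

The method of Chambolle and Pock [2] for (1) extrapolates one variable. Rasch and Chambolle [3] analyzed its inexact form with error estimates from Schmidt, Le Roux and Bach [4]. Wang and He [5] extrapolated both variables, and Fang and Chen [1] proposed the following inexact version of that method. The symbols $\approx_1$ and $\approx_2$ are defined in Section 2.

**Algorithm 1** The inexact double primal-dual algorithm

Step 1: Fix $r,s>0$ with $rs>4\|A\|^2$, and tolerances $\varepsilon_k,\delta_k\ge0$.

Step 2: Fix $x^{-1},x^0\in H_1$ and $y^{-1},y^0\in H_2$.

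Step 3: For $k\ge0$, compute

$$x^{k+1}\approx_2^{\delta_{k+1}}\operatorname{prox}_{\theta_1/r}\Big(x^k+\tfrac1rA^*(2y^k-y^{k-1})\Big),\tag{2}$$

$$y^{k+1}\approx_1^{\varepsilon_{k+1}}\operatorname{prox}_{\theta_2/s}\Big(y^k-\tfrac1sA(2x^k-x^{k-1})\Big).\tag{3}$$

The main result of [1], Theorem 3.1, concerns summable errors. It states that the weak accumulation points of the averaged iterates are saddle points, and that in finite dimension the iterates converge to a saddle point. It requires $r,s>\|A\|^2+1$, which implies the condition in Step 1.

We read the words "additive" and "finite sets" in that theorem as "summable" and "finite-dimensional", as in [3], to which [1] defers the proof. We also use the extrapolated dual variable in (2), as the analysis in [1] does. Section 4 shows that neither this extrapolation nor the summability conditions can be omitted.

Without errors, Algorithm 1 is a case of the forward-reflected-backward method of Malitsky and Tam [6]. The simplest earlier proofs that we know for that method are those in [6] and in Morin, Banert and Giselsson [7]. The energy in [6] contains an inner product of indefinite sign. Young's inequality is used once to obtain descent and again to bound the energy from below. The energy in [7] is nonnegative, but its descent needs a weighted Young inequality and a matching term carried over from the preceding step. Both proofs identify the limit through maximal monotonicity, and both treat exact steps. The treatment of errors in [3], which [1] follows, adds a sum rule for $\varepsilon$-subdifferentials and a lemma on recursive inequalities.

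Our starting point is the observation in [7, Lemma 3.1] that the residual of one step is the difference of two consecutive corrected iterates. We write the corrected iterate as the midpoint of the iterate $z^k$ and an auxiliary point $p^k$, and use the energy

$$\|z^k-u\|^2+\|p^k-u\|^2.$$

Descent then reduces to $\|p^k-z^k\|\le\kappa\|z^k-z^{k-1}\|$ with $\kappa<1$, which is immediate from Step 1. The proof needs no Young inequality, monotone operator theory, sum rule or recursion lemma. It gives weak convergence of the whole sequence, from which both assertions of [1, Theorem 3.1] follow together.

We have not seen this two-distance argument elsewhere. By the parallelogram law, however, its energy is a close relative of that in [7]. The square that we discard also has a counterpart in the analysis of an anchored method by Li et al. [8, Lemma 2.2].

## 2. Preliminaries

Let $h$ be a proper, convex, lower semicontinuous function on a Hilbert space, and let $\rho>0$. The point $\operatorname{prox}_{h/\rho}(c)$ is the minimizer of

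$$\Phi(v)=h(v)+\tfrac\rho2\|v-c\|^2.$$

We use the two approximations from [1, 3], with the $\varepsilon$-subdifferentials written out. In both definitions $w\in\operatorname{dom}h$.

**Definition 2.1** We write $w\approx_1^\varepsilon\operatorname{prox}_{h/\rho}(c)$ if $\Phi(w)\le\Phi(v)+\varepsilon$ for all $v$.

**Definition 2.2** We write $w\approx_2^\delta\operatorname{prox}_{h/\rho}(c)$ if, for all $v$,

$$h(w)-h(v)\le\rho\langle c-w,w-v\rangle+\delta.\tag{4}$$

The next estimate is known [3, 4]. We derive it directly from convexity.

**Lemma 2.1** If $w\approx_1^\varepsilon\operatorname{prox}_{h/\rho}(c)$, then for all $v\in\operatorname{dom}h$,

$$h(w)-h(v)\le\rho\langle c-w,w-v\rangle+\sqrt{2\rho\varepsilon}\,\|w-v\|+\varepsilon.\tag{5}$$

**Proof.** Put $D=\sqrt\rho\,\|w-v\|$. For $0<t\le1$, convexity of $h$ gives

$$-\varepsilon\le\Phi(w+t(v-w))-\Phi(w)\le t\big[h(v)-h(w)+\rho\langle c-w,w-v\rangle\big]+\tfrac12t^2D^2.$$

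Hence $h(w)-h(v)-\rho\langle c-w,w-v\rangle\le\varepsilon/t+tD^2/2$. If $\varepsilon=0$, let $t\to0$. Otherwise take $t=a/(a+D)$ with $a=\sqrt{2\varepsilon}$. Then $\varepsilon/t=\varepsilon+aD/2$ and $tD^2/2\le aD/2$. ∎

We give $H=H_1\times H_2$ the inner product

$$\langle(x,y),(x',y')\rangle=r\langle x,x'\rangle+s\langle y,y'\rangle$$

and the corresponding norm. For $z=(x,y)$, put

$$\theta(z)=\theta_1(x)+\theta_2(y),\qquad Sz=\Big(-\tfrac1rA^*y,\ \tfrac1sAx\Big),\qquad\kappa=\frac{2\|A\|}{\sqrt{rs}}<1.$$

Then $S^*=-S$. Since $\|Sz\|^2=\|A^*y\|^2/r+\|Ax\|^2/s$, we also have $2\|S\|\le\kappa$. For $u=(x',y')\in\operatorname{dom}\theta$, define the gap

$$G(z,u)=\theta(z)-\theta(u)+\langle Su,z\rangle=\theta(z)-\theta(u)+\langle Sz,z-u\rangle.$$

The function $G(\cdot,u)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. For $z\in\operatorname{dom}\theta$,

$$G(z,u)=L(x,y')-L(x',y)=-G(u,z).$$

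Thus $z^*$ is a saddle point of (1) if and only if $G(z^*,u)\le0$ for all $u\in\operatorname{dom}\theta$. In that case $z^*\in\operatorname{dom}\theta$ and $G(\cdot,z^*)\ge0$.

## 3. Convergence Analysis

Throughout this section, $z^k=(x^k,y^k)$ is generated by Algorithm 1. We write

$$Z^N=(X^N,Y^N)=\frac1N\sum_{k=1}^Nz^k,\qquad A_N=\sum_{k=1}^N\sqrt{2\varepsilon_k},\qquad B_N=\sum_{k=1}^N(\varepsilon_k+\delta_k).$$

The auxiliary point, the energy and the error term are

$$p^k=z^k-2S(z^k-z^{k-1}),\qquad E_k(u)=\|z^k-u\|^2+\|p^k-u\|^2,$$

$$e_k(u)=\sqrt{2\varepsilon_k}\,\|z^k-u\|+\varepsilon_k+\delta_k.$$

Since $2\|S\|\le\kappa$,

$$\|p^k-z^k\|\le\kappa\|z^k-z^{k-1}\|.\tag{6}$$

**Lemma 3.1** For $k\ge1$ and $u\in\operatorname{dom}\theta$,

$$G(z^k,u)\le\tfrac12\langle z^{k-1}-z^k,z^k-u\rangle+\tfrac12\langle p^{k-1}-p^k,z^k-u\rangle+e_k(u),\tag{7}$$

and

$$E_k(u)+4G(z^k,u)+(1-\kappa^2)\|z^k-z^{k-1}\|^2\le E_{k-1}(u)+4e_k(u).\tag{8}$$

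**Proof.** The two proximal steps that produce $z^k$ are centered at the components of $c=z^{k-1}-S(2z^{k-1}-z^{k-2})$. Adding (4) for $x^k$ and (5) for $y^k$ gives

$$\theta(z^k)-\theta(u)\le\langle c-z^k,z^k-u\rangle+e_k(u).$$

Add $\langle Sz^k,z^k-u\rangle$ to both sides. This yields (7), because

$$c-z^k+Sz^k=\tfrac12(z^{k-1}-z^k)+\tfrac12(p^{k-1}-p^k).$$

Now apply the identity

$$2\langle a-b,z^k-u\rangle=\|a-u\|^2-\|b-u\|^2+\|b-z^k\|^2-\|a-z^k\|^2$$

to the two inner products in (7). We obtain

$$4G(z^k,u)\le E_{k-1}(u)-E_k(u)-\|z^{k-1}-z^k\|^2+\|p^k-z^k\|^2-\|p^{k-1}-z^k\|^2+4e_k(u).$$

Discarding the last square and using (6) gives (8). ∎

**Lemma 3.2** Let $z^*$ be a saddle point of (1). For every $N\ge1$,

$$E_N(z^*)+4\sum_{k=1}^NG(z^k,z^*)+(1-\kappa^2)\sum_{k=1}^N\|z^k-z^{k-1}\|^2\le\Big(4A_N+\sqrt{E_0(z^*)+4B_N}\Big)^2.\tag{9}$$

**Proof.** By summing (8), the left side is at most $R_N:=E_0(z^*)+4\sum_{k=1}^Ne_k(z^*)$. All terms on the left are nonnegative, so $\|z^k-z^*\|^2\le R_k\le R_N$ for $1\le k\le N$. Inserting this into the definition of $R_N$ gives

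$$R_N\le E_0(z^*)+4B_N+4A_N\sqrt{R_N}.$$

This quadratic inequality implies $\sqrt{R_N}\le4A_N+\sqrt{E_0(z^*)+4B_N}$. ∎

**Theorem 3.1** Suppose that (1) has a saddle point, that $rs>4\|A\|^2$, and that $A_N$ and $B_N$ are bounded, that is,

$$\sum_k\sqrt{\varepsilon_k}<\infty,\qquad\sum_k\delta_k<\infty.\tag{10}$$

Then $(x^k,y^k)$ and $(X^N,Y^N)$ converge weakly to the same saddle point of (1). In particular, every weak accumulation point of $(X^N,Y^N)$ is a saddle point, and in finite dimension both sequences converge in norm.

**Proof.** By (9), the sequence $z^k$ is bounded and $z^k-z^{k-1}\to0$. By (6), $p^k-z^k\to0$, and therefore $p^k-p^{k-1}\to0$. Boundedness and (10) also give $\sum_ke_k(u)<\infty$ for each $u$. Hence (7) implies

$$\limsup_{k\to\infty}G(z^k,u)\le0\qquad\text{for all }u\in\operatorname{dom}\theta.$$

By weak lower semicontinuity, every weak accumulation point of $z^k$ is a saddle point.

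We finish with Opial's argument [9]. Let $u$ and $v$ be weak limits of two subsequences of $z^k$. Since $u$ is a saddle point, (8) shows that $E_k(u)-4\sum_{j=1}^ke_j(u)$ is nonincreasing. It is bounded below, so $E_k(u)$ converges. The same holds for $v$. Consequently

$$\langle z^k+p^k,v-u\rangle=\tfrac12\big(E_k(u)-E_k(v)\big)+\|v\|^2-\|u\|^2$$

converges. Its limits along the two subsequences are $2\langle u,v-u\rangle$ and $2\langle v,v-u\rangle$, so $u=v$. The bounded sequence $z^k$ therefore converges weakly to a saddle point, and its averages $Z^N$ have the same weak limit. ∎

The existence of a saddle point is assumed in [3] and used in [1], and it is clearly necessary for convergence to one. For completeness, we show that the assertion about accumulation points holds without it.

**Proposition 3.1** If $rs>4\|A\|^2$ and (10) holds, then every weak accumulation point of $Z^N$ is a saddle point.

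**Proof.** Fix $u\in\operatorname{dom}\theta$. Being proper, convex and lower semicontinuous, $G(\cdot,u)$ has a continuous affine minorant. Thus $G(z,u)\ge-C(1+\|z-u\|)$ for some $C\ge0$ and all $z$.

Put $M_N=1+\max_{1\le k\le N}\|z^k-u\|$. Summing (8) up to an index that attains this maximum gives

$$(M_N-1)^2\le E_0(u)+4(CN+A_N+B_N)M_N.$$

Hence $\|z^k-u\|\le C'k$ for some $C'$ and all $k\ge1$. Summing (8) again and using convexity, we get

$$G(Z^N,u)\le\frac{E_0(u)+4B_N}{4N}+C'\sum_{k=1}^N\frac kN\sqrt{2\varepsilon_k}.$$

The right side tends to zero by (10) and dominated convergence. Weak lower semicontinuity completes the proof. ∎

**Corollary 3.1** Let $rs>4\|A\|^2$ and let $z^*=(x^*,y^*)$ be a saddle point. For arbitrary tolerances,

$$0\le L(X^N,y^*)-L(x^*,Y^N)\le\frac1N\Big(2A_N+\sqrt{\tfrac14E_0(z^*)+B_N}\Big)^2.\tag{11}$$

Under (10), this is $O(1/N)$. If $\varepsilon_k=O(k^{-2\alpha-1})$ and $\delta_k=O(k^{-2\alpha})$ with $\alpha>0$, then

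$$L(X^N,y^*)-L(x^*,Y^N)=\begin{cases}O(1/N),&\alpha>\frac12,\\[2pt] O(\ln^2N/N),&\alpha=\frac12,\\[2pt] O(N^{-2\alpha}),&0<\alpha<\frac12.\end{cases}$$

**Proof.** Inequality (11) follows from (9) and the convexity of $G(\cdot,z^*)$. In the three cases, $A_N^2+B_N$ is $O(1)$, $O(\ln^2N)$ and $O(N^{1-2\alpha})$, respectively. ∎

These decay conditions are those of [3, Corollary 3.4]. They differ from the ones displayed in [1, Lemma 3.3], for the reason given in Example 4.3.

## 4. Examples

Three examples with $H_1=H_2=\mathbb R$ explain our reading of the statements in [1].

**Example 4.1** *Neither condition in (10) can be dropped.* Let $A=0$ and $X=Y=[-1,1]$, and let $\theta_1,\theta_2$ vanish on this interval. Steps (2) and (3) permit every move within the interval such that

$$|x^k-x^{k-1}|\le\frac{\delta_k}{2r},\qquad|y^k-y^{k-1}|\le\sqrt{\frac{2\varepsilon_k}{s}}.$$

If either series in (10) diverges, the corresponding variable can travel between $-1$ and $1$ infinitely often. Thus no weaker condition on the tolerances alone guarantees convergence of the iterates.

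**Example 4.2** *The primal step must use the extrapolated dual variable.* The displayed algorithm in [1] computes $\tilde y^k=2y^k-y^{k-1}$ but shows $y^k$ in the primal step. Take this literally, with $X=Y=\mathbb R$, $\theta_1=\theta_2=0$, $A=1$, $r=s=3$ and no errors. Eliminating $y^k$ gives a linear recurrence for $x^k$ with characteristic polynomial

$$P(\lambda)=\lambda(\lambda-1)^2+\tfrac19(2\lambda-1).$$

Since $P(0)<0<P(1/9)$, one root lies in $(0,1/9)$. The product of the three roots is $1/9$, so another root has modulus greater than one. The values $x^{-1},x^0,x^1$ can be prescribed freely through the initial data. Hence some orbit is unbounded, although $(0,0)$ is a saddle point.

**Example 4.3** *The decay exponent for the rate needs correction.* The condition displayed in [1, Lemma 3.3] is $\varepsilon_k,\delta_k=O(k^{-(\alpha+1)/2})$. Take $X=Y=\mathbb R$, $A=0$, $r=s=2$, $\theta_1(x)=|x|$ and $\theta_2=0$. Put $y^k=\varepsilon_k=0$ and $x^k=\delta_k=1/(k+1)$ for $k\ge0$.

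Since $2(x^{k-1}-x^k)\in[0,1]$ for $k\ge1$, inequality (4) holds, and the sequence is admissible. It meets the displayed condition with $\alpha=1$. However, its ergodic gap at $(0,0)$ is $X^N\sim(\ln N)/N$, which is not $O(1/N)$. This does not affect Theorem 3.1.

## 5. Conclusion

The convergence theorem for the inexact double primal-dual algorithm follows from one descent inequality for a sum of two squared distances. When a saddle point exists, $rs>4\|A\|^2$ and the errors satisfy (10), the argument gives weak convergence of the whole sequence in Hilbert space and an $O(1/N)$ ergodic gap at each saddle point.

## References

Result numbers for [3], [7] and [8] refer to the arXiv versions.

[1] Fang C., Chen J. An Inexact Double Primal-Dual Algorithm for Saddle Point Problems.

[2] Chambolle A., Pock T. (2011) A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging. Journal of Mathematical Imaging and Vision, 40(1):120–145.

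[3] Rasch J., Chambolle A. (2020) Inexact First-Order Primal-Dual Algorithms. Computational Optimization and Applications, 76:381–430. arXiv:1803.10576.

[4] Schmidt M., Le Roux N., Bach F. (2011) Convergence Rates of Inexact Proximal-Gradient Methods for Convex Optimization. Advances in Neural Information Processing Systems, 24.

[5] Wang K., He H. (2020) A Double Extrapolation Primal-Dual Algorithm for Saddle Point Problems. Journal of Scientific Computing, 85(2):1–30.

[6] Malitsky Y., Tam M.K. (2020) A Forward-Backward Splitting Method for Monotone Inclusions Without Cocoercivity. SIAM Journal on Optimization, 30(2):1451–1472. arXiv:1808.04162.

[7] Morin M., Banert S., Giselsson P. (2021) Nonlinear Forward-Backward Splitting with Momentum Correction. arXiv:2112.00481.

[8] Li J., Sun D., Wang H., Zhang L., Zhao W. (2026) Accelerated Reflected Splitting with Degenerate Preconditioning for Monotone Inclusions. arXiv:2611.36293.

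[9] Opial Z. (1967) Weak Convergence of the Sequence of Successive Approximations for Nonexpansive Mappings. Bulletin of the American Mathematical Society, 73(4):591–597.
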